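# Regret Bounds for Distributed Batch Gaussian Process Optimization from a Single Trace Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the cumulative regret bounds of Daxberger & Low (2017) for the *distributed batch Gaussian process upper confidence bound* (DB-GP-UCB) algorithm. The proof yields the same constants for every number of agents and every Markov order. In contrast to the original analysis, it uses no approximating matrix, Cholesky factorization, block-banded inverse, or Kullback-Leibler distance. It compares each information gain with a sum of posterior variances by applying $a/(1+a)\le\log(1+a)\le a$ to eigenvalues. This one comparison shows both that the exploration term is large enough to make the algorithm optimistic and that it is small enough to bound the regret. The proof also shows that the Markov structure is not needed, and that a smaller exploration parameter removes the number of agents from the bounds.

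## 1. Introduction

*Bayesian optimization* (BO) searches for the maximum of an expensive, noisy function by modeling it as a *Gaussian process* (GP). The GP-UCB algorithm (Srinivas et al., 2010) queries the input with the largest *upper confidence bound* (UCB), and its regret is controlled by the information that its queries can reveal.

When several queries can run in parallel, a *batch* of inputs must be chosen at once. Greedy algorithms fill the batch one input after another (Desautels et al., 2012; Contal et al., 2013), whereas joint algorithms search over whole batches at a much higher cost (Chevalier & Ginsbourger, 2013; Shah & Ghahramani, 2015). DB-GP-UCB (Daxberger & Low, 2017) makes the joint search tractable by dividing the batch among $N$ agents, each of which measures its information gain given the observations of at most $B$ others. The main theorem of that work bounds the resulting regret. We know of no other proof of it: later analyses of batch BO treat different selection rules (Chowdhury & Gopalan, 2019; Lyu et al., 2019; Takeno & Iwazaki, 2026).

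The difficulty is that the agents' gains do not add up to the gain of the batch. Daxberger & Low handle this by constructing a matrix with a block-banded inverse, identifying the sum of the gains with half its log-determinant, and bounding its *Kullback-Leibler* (KL) distance from the exact matrix.

Our observation is that posterior variances do add up. Every information gain in the algorithm is within a factor $e^{2C}$ of a scaled sum of variances, whatever part of the batch it is conditioned on, where $C$ is a constant already present in the theorem. The standard UCB argument then gives the theorem directly (Section 3). We compare the two analyses and credit the ingredients in Section 4. The complete proof consists of Appendices A and B.

## 2. Problem Statement, Background, and Notations

Let $f:\mathcal D\to\mathbb R$ be an unknown function on a finite domain $\mathcal D$. A *batch* of size $b$ is a tuple $X=(x_1,\dots,x_b)\in\mathcal D^b$ with positions $[b]\triangleq\{1,\dots,b\}$. Its inputs may repeat (Remark 2). Evaluating $X$ returns $\mathbf y_X\triangleq(f(x_i)+\epsilon_i)_{i\in[b]}$, where every evaluation has its own independent noise $\epsilon_i\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. In iteration $t$, a batch $\bar X_t=(\bar x_{t1},\dots,\bar x_{tb})$ is selected using the history $H_t$ of earlier batches and their outputs.

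**Regret.** Let $x^*$ maximize $f$. The *batch* and *full* cumulative regrets are
$$R_T\triangleq\sum_{t=1}^T\min_{i\in[b]}\big(f(x^*)-f(\bar x_{ti})\big),\qquad R'_T\triangleq\sum_{t=1}^T\sum_{i=1}^b\big(f(x^*)-f(\bar x_{ti})\big).$$

**Gaussian Processes (GPs).** The function $f$ is drawn from a zero-mean GP, whose prior covariance matrix on a tuple $Z$ is written $K_{ZZ}$. Given $H_t$, it is again Gaussian. We write $\mu_t(x)$ and $s_t^2(x)$ for its posterior mean and variance at $x$, and $\Sigma_{XX}$ for its posterior covariance matrix on $X$. For jointly Gaussian vectors $\mathbf u,\mathbf v$ with $\operatorname{cov}[\mathbf v]$ invertible,
$$\operatorname{cov}[\mathbf u\mid\mathbf v]=\operatorname{cov}[\mathbf u]-\operatorname{cov}[\mathbf u,\mathbf v]\operatorname{cov}[\mathbf v]^{-1}\operatorname{cov}[\mathbf v,\mathbf u].\tag{1}$$
In particular, further observations never increase a variance.

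**Information Gain.** For a batch $X$ in iteration $t$, let $\Psi\triangleq I+\sigma^{-2}\Sigma_{XX}=\sigma^{-2}\operatorname{cov}[\mathbf y_X\mid H_t]$. For disjoint $S,P\subseteq[b]$ with $S\neq\emptyset$, the information gained from the outputs at positions $S$, given those at positions $P$, is
$$g_t(X;S|P)\triangleq\tfrac12\log\big|\Psi_{SS}-\Psi_{SP}\Psi_{PP}^{-1}\Psi_{PS}\big|,\tag{2}$$
where the subtracted term is zero if $P=\emptyset$. The gain of the selected batch and the maximum gain of $T$ batches are
$$I_t\triangleq g_t(\bar X_t;[b]\,|\,\emptyset),\qquad\gamma_T\triangleq\max_{Z\in\mathcal D^{Tb}}\tfrac12\log|I+\sigma^{-2}K_{ZZ}|.$$
By the Schur determinant formula, appending $\bar X_t$ to $Z=(\bar X_1,\dots,\bar X_{t-1})$ multiplies $|I+\sigma^{-2}K_{ZZ}|$ by $e^{2I_t}$. So, on every run,
$$\sum_{t=1}^T I_t\le\gamma_T.\tag{3}$$

Following Daxberger & Low (2017), let $C$ be a constant that bounds the mutual information $\mathbb I[f(x);\mathbf y_X\mid H_t]$, evaluated at the current history, for every iteration $t$, input $x$, and candidate batch $X$. This information equals $\frac12\log(s_t^2(x)/\operatorname{var}[f(x)\mid H_t,\mathbf y_X])$, or zero if $s_t(x)=0$. The condition therefore says that
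$$\operatorname{var}[f(x)\mid H_t,\mathbf y_X]\ge e^{-2C}s_t^2(x).\tag{4}$$
For example, $C=\gamma_1$ always qualifies. As in their work, define
$$\nu_t\triangleq(e^{2C}-1)I_t,\qquad\bar\nu_T\triangleq\sum_{t=1}^T\nu_t.$$

**DB-GP-UCB.** Split $[b]$ into $N$ blocks $S_1,\dots,S_N$ of size $b/N$, one per agent. Given the Markov order $B$, let $P_n$ be the union of the blocks $S_{n'}$ with $n<n'\le\min(n+B,N)$. Given a parameter $\alpha_t>0$, the algorithm selects
$$\bar X_t\in\arg\max_{X\in\mathcal D^b}\Big\{\sum_{i=1}^b\mu_t(x_i)+E_t(X)\Big\},\qquad E_t(X)\triangleq\sum_{n=1}^N\big(\alpha_t\,g_t(X;S_n|P_n)\big)^{1/2}.\tag{5}$$
This is equation (5) of Daxberger & Low (2017) in the present notation.

## 3. Regret Analysis of DB-GP-UCB

A UCB argument needs the exploration term $E_t$ to be bounded from below by the estimation error and from above in terms of $I_t$. Both bounds will come from one inequality.

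**Trace Inequality.** For a set $S$ of positions, define the scaled trace
$$\tau_t(X;S)\triangleq\frac1{2\sigma^2}\sum_{i\in S}s_t^2(x_i).$$
It is additive over disjoint sets of positions, and the following result shows that it can stand in for any of the gains (2).

**Proposition 1.** *For every iteration $t$, batch $X$, and disjoint $S,P\subseteq[b]$ with $S\ne\emptyset$,*
$$e^{-2C}\,\tau_t(X;S)\le g_t(X;S|P)\le\tau_t(X;S).$$

The proof (Appendix A) places $2\sigma^2g_t(X;S|P)$ between the total variance at $S$ after the outputs at $S$ are observed and the total variance before.

*Remark 1.* Neither bound depends on $P$. This is why the pattern of conditioning among the agents never has to be analyzed.

**Regret Bounds.** Proposition 1 yields the main theorem of Daxberger & Low (2017):

**Theorem 1.** *Fix $\delta\in(0,1)$, and run (5) with*
$$\alpha_t\triangleq C_1\,b\,e^{2C}\log\frac{|\mathcal D|t^2\pi^2}{6\delta},\qquad C_1\triangleq\frac4{\log(1+\sigma^{-2})}.$$
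*With probability at least $1-\delta$, for all $T\ge1$,*
$$R_T\le2\big(Tb^{-2}\alpha_TN(\gamma_T+\bar\nu_T)\big)^{1/2}\quad\text{and}\quad R'_T\le2\big(T\alpha_TN(\gamma_T+\bar\nu_T)\big)^{1/2}.$$

The proof (Appendix B) uses the lower bound in Proposition 1 to show that $E_t(X)$ covers the estimation error of every batch $X$. The full regret of iteration $t$ is then at most $2E_t(\bar X_t)$. Proposition 1 and the additivity of $\tau_t$ bound the agents' total gain by $e^{2C}I_t$, which is exactly $I_t+\nu_t$.

*Remark 2.* Three points in the original statement need to be made explicit.

- Batches are written there as subsets of $\mathcal D$, although the text also discusses selecting one input several times within a batch. Repetition must be allowed, since the theorem is otherwise false (Appendix C).
- The cardinality inside the logarithm must be that of the domain, as in Srinivas et al. (2010). Our copy of the statement shows the batch size there, which would also make the theorem false (Appendix C).
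- The constant $C$ is introduced there for a generic batch $\mathcal D_t$, as distinct from the selected batch $\bar{\mathcal D}_t$, and it is fixed before any batch is selected. We accordingly read it as a bound over candidate batches. The proof uses (4) only for the selected batches and for batches of the form $(x,\dots,x)$.

The same proof gives more than the theorem asks for:

**Corollary 1.** *Theorem 1 holds for arbitrary conditioning sets $P_n\subseteq[b]\setminus S_n$. Moreover, if (5) is run with $\alpha_t/N$ in place of $\alpha_t$, then with probability at least $1-\delta$, for all $T\ge 1$,*
$$bR_T\le R'_T\le2\big(T\alpha_T(\gamma_T+\bar\nu_T)\big)^{1/2}\le2e^{C}(T\alpha_T\gamma_T)^{1/2}.$$

Indeed, Appendix B uses nothing about $P_n$ except that it is disjoint from $S_n$. It needs the exploration parameter only to be nondecreasing and at least the right-hand side of (7), which holds for $\alpha_t/N$. The last inequality follows from (3), which gives $\bar\nu_T\le(e^{2C}-1)\gamma_T$.

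**Corollary 2.** *If $N=1$ or $B=N-1$, then Theorem 1 holds with $\bar\nu_T$ replaced by $0$.*

In these cases the agents' gains sum exactly to $I_t$ by the Schur determinant formula, and this identity replaces (9) in Appendix B. The case $N=1$ is Corollary 1 of Daxberger & Low (2017).

## 4. Comparison and Discussion

The closest earlier work is the original analysis. Its appendices were not available to us, so we compare with the results stated in its main text. To relate the agents' gains to $I_t$, that analysis uses four propositions:

1. a decomposition of a log-determinant through the block Cholesky factor of the inverse;
2. a formula for the diagonal blocks of that factor, from Theorem 1 of Asif & Moura (2005);
3. a recursive construction of a matrix with a block-banded inverse, from their Theorem 3;
4. an identity and an upper bound for the KL distance between that matrix and $\Psi$.

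A separate regret argument follows. Here, the single line (9) does the work that these four propositions do for the regret bound. It needs no lemma of its own, because it reuses the inequality that proves optimism. The four propositions remain of interest as an explanation of the algorithm's design.

The ingredients of our proof are known. The confidence event, the optimism argument, and the use of $\gamma_T$ follow Srinivas et al. (2010). Controlling the loss of variance within a batch by a mutual information, as in (4), is due to Desautels et al. (2012; 2014). The inequality $\operatorname{tr}(A(I+A)^{-1})\le\log|I+A|$ is classical. It appears in online learning (Hazan et al., 2007) and in the comparison of effective dimension with information gain (Calandriello et al., 2019). Lyu et al. (2019) use the trace of the posterior covariance in a different jointly optimized acquisition function.

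Our contribution is to apply the trace bounds in both directions and under arbitrary conditioning. The usual passage from variances to information gain reveals the observations one at a time and uses concavity of the logarithm on a bounded interval. Proposition 1 treats a whole block at once and does not need the prior variances to be at most one.

Like the original theorem, the result assumes that (5) is maximized exactly, and it retains the dependence on $C$. Takeno & Iwazaki (2026) remove a comparable batch-dependent factor for Thompson sampling. We do not attempt this for DB-GP-UCB.

## 5. Conclusion

This paper derives the regret bounds of DB-GP-UCB from one two-sided trace inequality and the standard UCB argument. The proof keeps the original constants, applies to any pattern of conditioning among the agents, and permits an exploration parameter that is $N$ times smaller. It also covers agents that condition on nothing, so explaining the empirical benefit of coordination will require a finer bound than Theorem 1.

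## A. Proof of Proposition 1

Condition on $H_t$ throughout. Write $\mathbf f_S\triangleq(f(x_i))_{i\in S}$, and let $\mathbf y_S,\mathbf y_P$ be the corresponding subvectors of $\mathbf y_X$. Put $A\triangleq\sigma^{-2}\operatorname{cov}[\mathbf f_S\mid\mathbf y_P]$. The noise at $S$ is independent of $(f,\mathbf y_P)$, so $\operatorname{cov}[\mathbf y_S\mid\mathbf y_P]=\sigma^2(I+A)$. By (1), the matrix in (2) is therefore $I+A$, and
$$\operatorname{cov}[\mathbf f_S\mid\mathbf y_P,\mathbf y_S]=\sigma^2\big(A-A(I+A)^{-1}A\big)=\sigma^2A(I+A)^{-1}.$$
Summing $a/(1+a)\le\log(1+a)\le a$ over the eigenvalues $a\ge0$ of $A$ gives $\operatorname{tr}(A(I+A)^{-1})\le\log|I+A|\le\operatorname{tr}A$. After multiplication by $\sigma^2$, this reads
$$\sum_{i\in S}\operatorname{var}[f(x_i)\mid\mathbf y_P,\mathbf y_S]\ \le\ 2\sigma^2g_t(X;S|P)\ \le\ \sum_{i\in S}\operatorname{var}[f(x_i)\mid\mathbf y_P].\tag{6}$$
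The $i$-th term on the right is at most $s_t^2(x_i)$. The $i$-th term on the left is at least $\operatorname{var}[f(x_i)\mid\mathbf y_X]$, which is at least $e^{-2C}s_t^2(x_i)$ by (4). ∎

## B. Proof of Theorem 1

Let $\beta_t\triangleq2\log(|\mathcal D|t^2\pi^2/(6\delta))$. Since $\log(1+\sigma^{-2})\le\sigma^{-2}$,
$$\alpha_t\ \ge\ \alpha_t/N\ \ge\ 2\sigma^2e^{2C}(b/N)\beta_t.\tag{7}$$
A standard normal variable $\xi$ satisfies $\Pr(|\xi|>c)\le e^{-c^2/2}$ for $c\ge0$. Apply this conditionally on $H_t$ and take a union bound over $x$ and $t$. As $\sum_{t\ge1}|\mathcal D|e^{-\beta_t/2}=\delta$, with probability at least $1-\delta$,
$$|f(x)-\mu_t(x)|\le\beta_t^{1/2}s_t(x)\quad\text{for all }x\in\mathcal D\text{ and }t\ge1.$$
We work on this event.

**Optimism.** For any batch $X$ and block $S_n$, the Cauchy-Schwarz inequality, (7), and Proposition 1 give, in turn,
$$\Big(\sum_{i\in S_n}|f(x_i)-\mu_t(x_i)|\Big)^2\le\frac bN\beta_t\sum_{i\in S_n}s_t^2(x_i)\le\alpha_te^{-2C}\tau_t(X;S_n)\le\alpha_t\,g_t(X;S_n|P_n).$$
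Taking square roots and summing over $n$ yields $\sum_{i=1}^b|f(x_i)-\mu_t(x_i)|\le E_t(X)$. Apply this to $X^*\triangleq(x^*,\dots,x^*)$ and to $\bar X_t$, using (5) in between:
$$bf(x^*)\le b\mu_t(x^*)+E_t(X^*)\le\sum_{i=1}^b\mu_t(\bar x_{ti})+E_t(\bar X_t)\le\sum_{i=1}^bf(\bar x_{ti})+2E_t(\bar X_t).\tag{8}$$

**Summation.** Write $g_{tn}\triangleq g_t(\bar X_t;S_n|P_n)$. Apply the upper bound of Proposition 1 to each block and its lower bound to the whole batch:
$$\sum_{n=1}^Ng_{tn}\le\sum_{n=1}^N\tau_t(\bar X_t;S_n)=\tau_t(\bar X_t;[b])\le e^{2C}I_t=I_t+\nu_t.\tag{9}$$
Now sum (8) over $t$, use $\alpha_t\le\alpha_T$ and the Cauchy-Schwarz inequality on the $TN$ resulting terms, and then use (9) and (3):
$$R'_T\le2\sum_{t=1}^T\sum_{n=1}^N(\alpha_tg_{tn})^{1/2}\le2\Big(TN\alpha_T\sum_{t=1}^T\sum_{n=1}^Ng_{tn}\Big)^{1/2}\le2\big(TN\alpha_T(\gamma_T+\bar\nu_T)\big)^{1/2}.$$
Finally, $R_T\le R'_T/b$ because a minimum is at most an average. ∎

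## C. Examples for Remark 2

These examples are not part of the proof. In both, the values of $f$ are independent standard normal variables, $\sigma=1$, $N=1$, and $C=\gamma_1$.

**Repeated inputs must be allowed.** Take $\mathcal D=\{1,2\}$ and $b=2$. If the inputs of a batch must be distinct, every batch consists of both inputs, so $R'_T=T|f(1)-f(2)|$. On the other hand,
$$\gamma_T=\max_{0\le j\le2T}\tfrac12\log\big((1+j)(1+2T-j)\big)=\log(1+T),$$
and $\bar\nu_T\le(e^{2C}-1)\gamma_T$. The claimed bound on $R'_T$ is thus $O(\sqrt T\log T)$, and the probability that it holds tends to zero as $T\to\infty$.

**The logarithm must involve the domain size.** Take $b=T=1$, so that $C=\gamma_1=I_1=\frac12\log2$. With $b$ in place of $|\mathcal D|$ in $\alpha_1$, the claimed bound does not depend on $|\mathcal D|$. The first input is chosen independently of $f$, so its regret $\max_xf(x)-f(\bar x_{11})$ tends to infinity in probability as $|\mathcal D|\to\infty$.
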